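\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\CD}{{}^{C}\!D_{a+}^{\alpha,\psi}}
\newcommand{\RD}[1]{D_{#1-}^{\alpha,\psi}}
\newcommand{\RI}[1]{I_{#1-}^{1-\alpha,\psi}}

\begin{document}

\title{Step variations for a fractional variational problem\\ with free terminal time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Almeida's first-order optimality conditions for a variational problem with free terminal time and a Caputo derivative of order $\alpha\in(0,1)$ with respect to another function. As in the original, the trajectories are $C^1$, the Lagrangian is continuous together with its partial derivatives in the last two variables, and the terminal time exceeds the initial one. The proof lets the variation tend to a unit step, which turns the first variation into the integrated Euler--Lagrange equation. It uses no integration by parts, no exchange of integrals and no fundamental lemma. The existence and continuity of the fractional derivative in the equation, originally assumed, follow from the same argument. The Lagrangian vanishes at the optimal terminal time if that time is interior, and this restriction cannot be removed.
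\end{abstract}

\noindent\textbf{Mathematics Subject Classification 2010:} 26A33, 49K05.

\noindent\textbf{Keywords:} Caputo derivative, Euler--Lagrange equation, transversality conditions, step variation.

\section{Introduction}

This note concerns fractional operators taken with respect to a function $\psi$ (see \cite{AlmeidaCaputo,Samko}). Throughout, $0<\alpha<1$, and $\psi\in C^1[a,b]$ satisfies $\psi'>0$ on $[a,b]$. All the operators that we need are built from one kernel,
$$k(t,s):=\frac{(\psi(t)-\psi(s))^{-\alpha}}{\Gamma(1-\alpha)},\qquad a\le s<t\le b.$$
It is continuous and, by the mean value theorem,
\begin{equation}\label{kernel}
0<k(t,s)\le C\,(t-s)^{-\alpha},\qquad\text{where } C:=\frac{(\min\psi')^{-\alpha}}{\Gamma(1-\alpha)}.
\end{equation}

\begin{definition}
For $x\in C^1[a,b]$, the left Caputo derivative of order $\alpha$ is
$$\CD x(t):=\int_a^t k(t,s)\,x'(s)\,ds.$$
For $T\in(a,b]$ and $f\in C[a,T]$, the right fractional integral of order $1-\alpha$ and the right Riemann--Liouville derivative of order $\alpha$ are
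$$\RI{T}f(s):=\int_s^T k(t,s)\,f(t)\,\psi'(t)\,dt,\qquad
\RD{T}f(s):=-\frac{1}{\psi'(s)}\,\frac{d}{ds}\,\RI{T}f(s).$$
The latter is defined where the derivative exists (one-sidedly at $a$ and $T$).
\end{definition}

The function $\CD x$ is continuous on $[a,b]$. Indeed, replacing the upper limit $t$ by $\max\{a,t-\delta\}$ gives a continuous function of $t$, and by \eqref{kernel} the error is $O(\delta^{1-\alpha})$ uniformly in $t$.

Our aim is to simplify the proof of the main theorem of Almeida \cite[Theorem 2]{Almeida}. The guiding fact is that $k(\cdot,s)$ is, formally, the Caputo derivative of the unit step at $s$. So the right fractional integral, which is usually produced by passing to an adjoint operator, appears directly when the variation tends to a step.

Section \ref{sec:main} reviews the earlier arguments and then states and proves the theorem. Section \ref{sec:ext} records that the same proof handles several unknowns and other weakly singular kernels. Section \ref{sec:ex} shows what happens when the optimal time is an endpoint of $[a,b]$.

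\section{Main results}

In the problems below the initial state is prescribed, while the terminal time $T>a$ and the terminal state are free.

\subsection{Fundamental problem}\label{sec:main}

We know of three earlier routes to Euler--Lagrange equations of this kind.
\begin{enumerate}
\item Almeida \cite{Almeida}, like Agrawal \cite{Agrawal1,Agrawal2}, applies a fractional integration by parts formula, which comes from Fubini's theorem and an ordinary integration by parts. The fundamental lemma of the calculus of variations gives the equation, and a second choice of variations gives the boundary conditions. The right derivative in the equation is assumed to exist and be continuous.
\item For $\psi(t)=t$ and a fixed interval, Bourdin and Idczak \cite[Theorem 1]{BI} and Bourdin and Ferreira \cite[Theorem 3.1]{BF} prove that this derivative exists almost everywhere. They move the fractional integral to the other factor by Fubini's theorem and then apply the classical du Bois-Reymond lemma. These works are the closest to ours, and they already show that the regularity assumption is avoidable.
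\item Again for $\psi(t)=t$, Lazo and Torres \cite{LT}, Ferreira \cite{Ferreira}, and Yusubov, Yusubov and Mahmudov \cite{YYM} use fractional du Bois-Reymond lemmas. In \cite{YYM}, integration by parts is replaced by the inversion formulas for the Caputo derivative and an exchange of integrals.
\end{enumerate}
Each route first rewrites the first variation by a duality formula, and then removes the arbitrary function by a lemma. We replace both stages by one application of dominated convergence. For ordinary derivatives, testing with functions that climb from $0$ to $1$ on a shrinking interval is a classical way to reach the integrated Euler equation of du Bois-Reymond \cite{dBR}. We borrow that device and apply it directly to the nonlocal first variation. The only extra work is the bound \eqref{dom}.

The setting is that of \cite{Almeida}. Assume that $L:[a,b]\times\mathbb R^2\to\mathbb R$ is continuous and has continuous partial derivatives $\partial_2L$ and $\partial_3L$. Fix $x_a\in\mathbb R$, and put
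$$\Omega:=\{x\in C^1[a,b]:x(a)=x_a\},\qquad [x](t):=\bigl(t,x(t),\CD x(t)\bigr),$$
$$J(x,T):=\int_a^T L[x](t)\,dt,\qquad (x,T)\in\Omega\times[a,b].$$
A pair $(x^*,T^*)\in\Omega\times[a,b]$ is a \emph{local minimum} of $J$ if $J(x^*,T^*)\le J(x,T)$ for all $(x,T)\in\Omega\times[a,b]$ such that
$$\max_{[a,b]}|x-x^*|+\max_{[a,b]}\bigl|\CD(x-x^*)\bigr|+|T-T^*|$$
is small enough.

\begin{theorem}\label{main}
Let $(x^*,T^*)$ be a local minimum of $J$ with $a<T^*\le b$. Then $\RD{T^*}(\partial_3L[x^*]/\psi')$ exists and is continuous on $[a,T^*]$, and
\begin{equation}\label{EL}
\partial_2L[x^*](t)+\psi'(t)\,\RD{T^*}\left(\frac{\partial_3L[x^*]}{\psi'}\right)(t)=0\qquad\text{for all } t\in[a,T^*].
\end{equation}
Moreover,
\begin{equation}\label{T1}
\RI{T^*}\left(\frac{\partial_3L[x^*]}{\psi'}\right)(T^*)=0,
\end{equation}
and
\begin{equation}\label{T2}
L[x^*](T^*)=0\ \text{ if } T^*<b,\qquad L[x^*](T^*)\le0\ \text{ if } T^*=b.
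\end{equation}
\end{theorem}

\begin{proof}
The function $T\mapsto J(x^*,T)$ has derivative $L[x^*](T)$ and a local minimum at $T^*$. This gives \eqref{T2}.

Put $p:=\partial_2L[x^*]$ and $q:=\partial_3L[x^*]$; both are continuous. If $v\in C^1[a,b]$ and $v(a)=0$, then $\epsilon\mapsto J(x^*+\epsilon v,T^*)$ has a local minimum at $0$. The integrand and its $\epsilon$-derivative are continuous in $(t,\epsilon)$, so differentiation under the integral sign gives
\begin{equation}\label{var}
\int_a^{T^*}\bigl[p(t)\,v(t)+q(t)\,\CD v(t)\bigr]\,dt=0.
\end{equation}

Fix $s\in[a,T^*)$. For $0<h<T^*-s$, take $v_h\in C^1[a,b]$ with
$$v_h=0\ \text{ on }[a,s],\qquad v_h=1\ \text{ on }[s+h,b],\qquad 0\le v_h'\le 2/h,$$
for instance $v_h(t)=\sin^2\frac{\pi(t-s)}{2h}$ on $[s,s+h]$. Both $v_h$ and $\CD v_h$ vanish on $[a,s]$. Let $t>s$. As soon as $h<t-s$, we have $v_h(t)=1$, and $\CD v_h(t)$ is the mean of the continuous function $k(t,\cdot)$ over $[s,s+h]$ with weight $v_h'$. Hence
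$$v_h(t)\to1\quad\text{and}\quad\CD v_h(t)\to k(t,s)\qquad\text{as } h\to0.$$
For every $h$ we have $0\le v_h\le1$ and, by \eqref{kernel} with $m:=\min\{h,t-s\}$,
\begin{equation}\label{dom}
\bigl|\CD v_h(t)\bigr|\le\frac{2C}{m}\int_s^{s+m}\frac{d\tau}{(t-\tau)^{\alpha}}
\le\frac{2C}{t-s}\int_s^{t}\frac{d\tau}{(t-\tau)^{\alpha}}
=\frac{2C}{1-\alpha}\,(t-s)^{-\alpha},
\end{equation}
because the mean of an increasing function over $[s,s+m]$ increases with $m$. The last expression is integrable on $(s,T^*]$. By dominated convergence, \eqref{var} with $v=v_h$ becomes in the limit
\begin{equation}\label{int}
\int_s^{T^*}k(t,s)\,q(t)\,dt=-\int_s^{T^*}p(t)\,dt.
\end{equation}

This identity holds trivially for $s=T^*$ as well. Its left side is $\RI{T^*}(q/\psi')(s)$, by definition. Its right side is a $C^1$ function of $s\in[a,T^*]$ that vanishes at $T^*$ and has derivative $p(s)$. Thus \eqref{T1} holds, and $\RD{T^*}(q/\psi')$ exists on $[a,T^*]$ and equals the continuous function $-p/\psi'$. This is \eqref{EL}.
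\end{proof}

Theorem \ref{main} differs from \cite[Theorem 2]{Almeida} in two respects. First, the existence and continuity of the right derivative is a conclusion here and a hypothesis there. Second, the equality $L[x^*](T^*)=0$ is printed there without the proviso $T^*<b$. The original proof needs that proviso too, since it moves $T^*$ in both directions, and the equality is false without it (Example \ref{ex:b}). The conditions $0<\alpha<1$ and $T>a$ belong to the original setting; see the openings of Sections 2.7 and 2 of \cite{Almeida}, respectively.

\subsection{An extension}\label{sec:ext}

The proof used only the continuity of $k$ and the bound $|k(t,s)|\le C(t-s)^{-\alpha}$. It therefore applies to other kernels, of the type considered in the generalized fractional calculus of variations (see, e.g., \cite{BOT,OMT}), and to several unknowns.

\begin{theorem}\label{general}
For $i=1,\dots,n$, let $k_i$ be continuous for $a\le s<t\le b$, with $|k_i(t,s)|\le C_i(t-s)^{-\alpha_i}$ for some $C_i>0$ and $\alpha_i\in(0,1)$. Put $K_iy(t):=\int_a^tk_i(t,s)y'(s)\,ds$. Let $L:[a,b]\times\mathbb R^{2n}\to\mathbb R$ be continuous, with continuous partial derivatives in its last $2n$ variables. For $x\in C^1([a,b];\mathbb R^n)$ with $x(a)$ prescribed, and $T\in[a,b]$, define
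$$[x](t):=\bigl(t,x_1(t),\dots,x_n(t),K_1x_1(t),\dots,K_nx_n(t)\bigr),\qquad J(x,T):=\int_a^TL[x](t)\,dt.$$
Let $(x^*,T^*)$, with $T^*>a$, be a local minimum of $J$ for the norm $|T|+\sum_i(\max|x_i|+\max|K_ix_i|)$. Then \eqref{T2} holds and, for each $i$, the function
$$s\mapsto\int_s^{T^*}k_i(t,s)\,\partial_{1+n+i}L[x^*](t)\,dt$$
is $C^1$ on $[a,T^*]$, vanishes at $T^*$, and has derivative $\partial_{1+i}L[x^*](s)$.
\end{theorem}

\begin{proof}
Each $K_i$ maps $C^1[a,b]$ into $C[a,b]$, by the truncation argument of the Introduction. Repeat the proof of Theorem \ref{main}, varying only the component $x_i$, with $k_i$, $K_i$, $C_i$, $\alpha_i$ in place of $k$, $\CD$, $C$, $\alpha$. This gives \eqref{T2}, and also \eqref{int} with $p=\partial_{1+i}L[x^*]$ and $q=\partial_{1+n+i}L[x^*]$. The remaining assertions are read off from \eqref{int}.
\end{proof}

The choice $k_i(t,s)=(\psi(t)-\psi(s))^{-\alpha_i}/\Gamma(1-\alpha_i)$ gives \cite[Theorem 3]{Almeida}, with the same two differences as above.

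\subsection{Examples}\label{sec:ex}

The equality in \eqref{T2} can fail at either endpoint of $[a,b]$.

\begin{example}\label{ex:b}
For $L\equiv-1$ we have $J(x,T)=a-T$, so $(x,b)$ is a global minimum for every $x\in\Omega$. Since $\partial_3L\equiv0$, the regularity hypothesis of \cite[Theorem 2]{Almeida} holds. Yet $L[x](b)=-1$, so only the inequality in \eqref{T2} can be asserted when $T^*=b$.
\end{example}

\begin{example}
For $L\equiv1$ we have $J(x,T)=T-a$. Every pair $(x,a)$ minimizes $J$ on $\Omega\times[a,b]$, and $L[x](a)=1$. Hence the assumption $T^*>a$ is also needed.
\end{example}

\end{document}
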